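# Conservative Inference of Length-Bounded Elementary Formal Systems Takes Quadratically Many Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shinohara proved that the models and the languages of length-bounded elementary formal systems (EFS's) with at most $n$ axioms are inferable from positive data, using guesses with at most $n$ axioms. We determine how many axioms are needed if the inference machine must not overgeneralize. The alphabet is fixed and has at least two symbols, and guesses are length-bounded EFS's that may use auxiliary symbols and predicates. For conservative inference, $n^2/4+O(n)$ axioms are necessary and sufficient. For strong-monotonic inference the number is $n^2+O(n)$. Both results hold for models and for languages, and the lower bounds apply even to the final, correct guess. In particular, for large $n$, every machine that realizes Shinohara's theorem with $n$-axiom guesses overgeneralizes.

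## 1. Introduction

In inductive inference from positive data [4], a machine reads the elements of an unknown set, called a rule, and must converge to a description of it. The characteristic danger is overgeneralization, because no example can contradict a guess that properly contains the rule. Two standard requirements exclude it. A *conservative* machine gives up a guess only when the data contradict it [2]. A *strong-monotonic* machine only enlarges the set it guesses [7].

Shinohara [10, 11] showed that very rich classes are inferable from positive data. He used elementary formal systems, which are logic programs over words. For example,
$$\{\,p(aa)\leftarrow,\quad p(xx)\leftarrow p(x)\,\}$$
defines the language $\{a^{2^j}\mid j\ge1\}$, and the guess $\{p(xx)\leftarrow\}$ overgeneralizes it. Both systems are length-bounded: in every instance of an axiom, the body is no longer than the head. Shinohara's theorem says that the models and the languages of length-bounded EFS's with at most $n$ axioms are inferable from positive data. It places no restriction on how the machine behaves before it converges.

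Two lines of later and related work are close to ours. Jain and Sharma [5] and Ambainis, Jain and Sharma [1] measured the difficulty of these classes, and of unions of pattern languages, by ordinal bounds such as $\omega^n$ on mind changes. Angluin [2] constructed by diagonalization an inferable family that is not conservatively inferable. Lange and Zeugmann [8, 12] showed that requirements of this kind are sensitive to the hypothesis space, and Jain, Stephan and Ye [6] studied prescribed hypothesis spaces. These results do not tell us whether Shinohara's classes are conservatively inferable with their own systems as guesses, or how far up his hierarchy a machine must go.

In this paper we answer both questions for alphabets with at least two symbols. Guesses are length-bounded EFS's, possibly with auxiliary symbols and predicates. Suppose that the machine must infer all rules with at most $n$ axioms, and that the rule presented has at most $k\le n$. The optimal worst-case number of axioms in the final guess is as follows, up to an additive term $O(n)$.

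| Requirement | $k\le n/2$ | $n/2\le k\le n$ |
|---|---|---|
| conservative | $k(n-k)$ | $n^2/4$ |
| strong-monotonic | $kn$ | $kn$ |

First we prove the lower bounds. We build a rule from about $k$ infinite parts that begin at widely separated lengths. If a correct guess spends few axioms on some part, then a rival system can use its spare axioms to imitate that part until the machine has committed itself. The idea of cutting a language off after a guess has been made is Angluin's [2]. The additional work is to force a separate cost for every part. Then we prove the matching upper bounds by representing an intersection of arbitrarily many competing systems with a bounded number of axioms.

## 2. Preliminaries

### 2.1 Elementary formal systems

We fix a finite alphabet $\Sigma$ containing two symbols $a,b$, and a finite set $\Pi$ of predicate symbols containing a unary symbol $p$. We also have an infinite supply of *auxiliary* symbols and predicate symbols. All arities are positive.

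A *term* is a nonempty string of symbols and variables. An *atom* is an expression $q(\pi_1,\dots,\pi_j)$, where $q$ has arity $j$ and the $\pi_i$ are terms. Its length is $|\pi_1|+\dots+|\pi_j|$. Substitutions replace variables by terms, so they never erase.

**DEFINITION** A clause $A\leftarrow B_1,\dots,B_j$ is *length-bounded* if $|A\theta|\ge|B_1\theta|+\dots+|B_j\theta|$ for all substitutions $\theta$. From now on, an *EFS* is a finite set of length-bounded clauses, called its axioms. It is *plain* if it contains no auxiliary symbol or predicate symbol.

We identify clauses that differ only in the names of variables. We write $\#\Gamma$ for the number of axioms of $\Gamma$. The *height* of an axiom is the length of its head, and $\Gamma[\ell]$ is the set of axioms of $\Gamma$ of height at most $\ell$. We say that $\Gamma$ has height at most $\ell$ if $\Gamma=\Gamma[\ell]$.

A ground atom is *provable* from $\Gamma$ if it is the root of a finite proof tree made of ground instances of axioms. The universal set $U$ is either of the following:

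- the set of all ground atoms over $\Sigma$ and $\Pi$, for models;
- the set $\{p(w)\mid w\in\Sigma^+\}$, for languages.

All our proofs apply to both choices.

**DEFINITION** $R(\Gamma)$ is the set of atoms in $U$ provable from $\Gamma$, and
$$\mathcal C^n=\{R(\Gamma)\mid \Gamma\text{ is plain},\ \#\Gamma\le n,\ R(\Gamma)\ne\emptyset\}.$$

Every variable in the body of an axiom occurs in its head. Hence a proof of an atom of $U$ from a plain EFS contains no auxiliary symbols. The two versions of $\mathcal C^n$ are therefore the classes $M^n$ and $L^n$ of [10].

**LEMMA 1**

(a) If $\Gamma\subseteq\Gamma'$, then $R(\Gamma)\subseteq R(\Gamma')$.

(b) If $A\in R(\Gamma)$, then $A\in R(\Gamma[|A|])$. Hence, if $A\in R(\Gamma)-R(\Gamma[\ell])$, then $\Gamma$ has an axiom with height in $(\ell,|A|]$.

(c) The relation $A\in R(\Gamma)$ is decidable. For plain $\Gamma$ it is accepted in nondeterministic space linear in $|A|$ plus the length of a binary code of $\Gamma$.

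*Proof* Part (a) is clear. No atom in a proof of $A$ is longer than $A$, which gives (b). Such atoms use only symbols and predicate symbols of $A$ and $\Gamma$, so there are finitely many of them, and provability is decidable.

For the space bound, keep a list of ground atoms still to be proved, initially $A$. Repeatedly replace one of them by the body of a guessed instance of an axiom with that head. Accept when the list is empty. The total length of the list never exceeds $|A|$. $\square$

A *variant* of an EFS is obtained by a one-to-one renaming of its auxiliary symbols and predicate symbols. Variants define the same subset of $U$. Given $m$ and $\ell$, we can compute a finite set $\mathcal H(m,\ell)$ of EFS's that contains a variant of every EFS with at most $m$ axioms and height at most $\ell$. There are only finitely many plain EFS's of height at most $\ell$.

The next lemma is a form of the finiteness argument of [10].

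**LEMMA 2** For every $X\subseteq U$ and $m\ge0$ there are a finite set $X_0\subseteq X$ and a number $\ell$ such that
$$\#H\le m\ \text{ and }\ X_0\subseteq R(H)\quad\text{imply}\quad X\subseteq R(H[\ell]).$$

*Proof* Put $\ell_0=0$, and do the following for $h=0,\dots,m$. For each $G\in\mathcal H(m,\ell_h)$ with $X\not\subseteq R(G)$, put one atom of $X-R(G)$ into $X_0$. Let $\ell_{h+1}\ge\ell_h$ bound the lengths of these atoms. Finally take $\ell=\ell_m$.

Suppose that $\#H\le m$ and $X_0\subseteq R(H)$, but $X\not\subseteq R(H[\ell])$. For each $h\le m$, some atom of $X_0$ of length at most $\ell_{h+1}$ then lies outside $R(H[\ell_h])$. By Lemma 1(b), $H$ has an axiom with height in each of the $m+1$ disjoint intervals $(\ell_h,\ell_{h+1}]$. This is impossible. $\square$

### 2.2 Inductive inference from positive data

A *positive presentation* of a nonempty rule $R\subseteq U$ is an infinite sequence whose range is $R$. An *inference machine* is an algorithm that reads examples and outputs EFS's, called guesses. Guesses need not be plain. The machine *infers* $\mathcal C^n$ if, on every positive presentation of every $R\in\mathcal C^n$, its guesses converge to one EFS $H$ with $R(H)=R$.

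**DEFINITION** The following conditions refer to all runs on positive presentations of rules $R\in\mathcal C^n$.

- A machine is *conservative* if it changes a guess $H$ only after reading an example outside $R(H)$.
- It is *strong-monotonic* if $R(H)\subseteq R(H')$ whenever $H'$ is guessed after $H$.
- It *never overgeneralizes* if no guess $H$ satisfies $R\subsetneq R(H)$.
- It is *sound* if every guess $H$ satisfies $R(H)\subseteq R$.

A conservative machine that infers $\mathcal C^n$ never overgeneralizes, since it could not withdraw such a guess. A strong-monotonic machine that infers $\mathcal C^n$ is sound. Our lower bounds use only these weaker properties.

**DEFINITION** For $1\le k\le n$, let $\mathrm{cons}(k,n)$ be the least $m$ for which some conservative machine infers $\mathcal C^n$ and has a final guess with at most $m$ axioms on every positive presentation of a rule in $\mathcal C^k$. Define $\mathrm{smon}(k,n)$ in the same way for strong-monotonic machines.

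We put
$$\varphi(k,n)=\max_{0\le j\le k}j(n-j).$$
This equals $k(n-k)$ for $k\le n/2$ and $\lfloor n^2/4\rfloor$ otherwise.

## 3. Lower bounds for inference of EFS models and languages

We first show that, after a fixed overhead, one axiom suffices for each set built by a stage-by-stage construction. In the next lemma, $F(B_0,\dots,B_{j-1})$ lists the names of the sets that receive the next atom $B_j$.

**LEMMA 3** There is a plain EFS $\Delta$, using only $a$, $b$ and $p$, such that $Q=R(\Delta)$ is nonempty and the following holds. Let $F$ be a total computable function from finite sequences of atoms of $U$ to explicitly listed finite sets of natural numbers. Then there are distinct atoms $B_0,B_1,\dots\in U-Q$ and plain length-bounded clauses $C_0,C_1,\dots$ such that, for every finite set $E$,
$$R(\Delta\cup\{C_e\mid e\in E\})=Q\cup\{B_j\mid E\cap F(B_0,\dots,B_{j-1})\ne\emptyset\}.$$

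*Proof* **A decidable relation.** Number the programs that map finite sequences of natural numbers to finite sets of natural numbers. For program $\gamma$, put $t_{-1}=\gamma$. If it halts on $(t_0,\dots,t_{j-1})$ after $N_j$ steps with output $E_j$, put
$$t_j=t_{j-1}+1+N_j+\sum_{e\in E_j}e .$$
Let $D(t,\gamma,e)$ mean that $t=t_j$ and $e\in E_j$ for some $j\ge0$. This relation is decidable, since it suffices to follow at most $t$ computations for $t$ steps each. It implies $t\ge\gamma+e$.

**A register machine.** Fix a deterministic register machine [9] with registers $1,\dots,\rho$, where $\rho\ge3$, and states $1,\dots,\nu$. It consists of two programs with disjoint sets of states, each having one *marked* state. Registers not holding inputs start at zero.

The first program starts in state $s_1$ with inputs $t,\gamma,e$. If $D(t,\gamma,e)$ holds, it clears all registers, enters its marked state, and stays there by repeating a zero test. Otherwise it halts without entering that state.

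The second program starts in state $s_2$ with input $t$. It computes in a register the greatest number of steps that the first program needs to halt or to reach its marked state on an input $t,\gamma,e$ with $\gamma+e\le t$. It then clears all registers and enters its marked state, which has no instruction. Its running time $T(t)$ is at least the number it computed.

**The system $\Delta$.** Write
$$[s;\pi_1,\dots,\pi_\rho;\pi]=p(b\,a^s\,b\,a^{\nu-s}\,b\,\pi_1\cdots b\,\pi_\rho\,b\,\pi).$$
A register value $v$ is represented by $a^{v+1}$. If state $s$ increments register $i$ and goes to $s'$, then $\Delta$ has the axiom
$$[s;\dots,x_i,\dots;ay]\leftarrow[s';\dots,ax_i,\dots;y].$$
If $s$ goes to $s'$ when register $i$ is zero, and otherwise decrements it and goes to $s''$, then $\Delta$ has
$$[s;\dots,a,\dots;ay]\leftarrow[s';\dots,a,\dots;y],$$
$$[s;\dots,ax_i,\dots;ay]\leftarrow[s'';\dots,x_i,\dots;y].$$
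Each omitted position $h$ holds the variable $x_h$. For each marked state $s$ we add the fact $[s;a,\dots,a;a]\leftarrow$. All these clauses are length-bounded.

Every axiom with a body preserves the number of occurrences of each symbol other than $a$. So every provable atom contains exactly $\rho+3$ symbols $b$, and otherwise only symbols $a$. In a proof, variables can therefore be replaced only by powers of $a$. Induction on $f$ now shows that
$$[s;a^{v_1+1},\dots,a^{v_\rho+1};a^{f+1}]\in Q$$
if and only if the machine, started in state $s$ with values $v_1,\dots,v_\rho$, is in a marked state with all registers zero after exactly $f$ steps.

**The additional clauses.** Put $\kappa=4\rho+2\nu+4$ and $\tau=a^{\gamma+e}x$. Let $C_{\gamma,e}$ be
$$p(a^\kappa\tau\tau\tau\,b\,yy)\leftarrow[s_2;\tau,a,\dots,a;y],\ [s_1;\tau,a^{\gamma+1},a^{e+1},a,\dots,a;y].$$
Under a substitution $\theta$, the body has length $\kappa+\gamma+e+2|\tau\theta|+2|y\theta|$. Since $|\tau\theta|>\gamma+e$, the clause is length-bounded.

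Consider a ground instance. Its first body atom is in $Q$ exactly when $\tau\theta=a^{t+1}$ and $y\theta=a^{T(t)+1}$ for some $t\ge\gamma+e$. In that case the second body atom is in $Q$ exactly when $D(t,\gamma,e)$ holds, and the head is
$$A_t=p(a^{\kappa+3t+3}\,b\,a^{2T(t)+2}).$$
The atoms $A_t$ are distinct. Their arguments begin with $a$, whereas the arguments of all body atoms and of all atoms of $Q$ begin with $b$. Thus $C_{\gamma,e}$ contributes exactly the atoms $A_t$ with $D(t,\gamma,e)$, and these enable no further deductions.

Given $F$, let $\gamma$ be a program for $(t_0,\dots,t_{j-1})\mapsto F(A_{t_0},\dots,A_{t_{j-1}})$. Then $B_j=A_{t_j}$ and $C_e=C_{\gamma,e}$ are as required. $\square$

Let $c=\#\Delta$. This is an absolute constant.

**THEOREM 4** Let $r,d\ge1$, and let $IM$ be an inference machine. Assume one of the following.

1. $c+r+d-1\le n$, and $IM$ never overgeneralizes on $\mathcal C^n$.
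2. $c+d+1\le n$, and $IM$ is sound on $\mathcal C^n$.

Then there is a rule $R^*\in\mathcal C^{c+r}$ such that every guess $H$ with $R^*\subseteq R(H)$ that $IM$ produces on examples from $R^*$ has at least $rd$ axioms.

*Proof* Put $m=rd-1$. Fix an effective enumeration of the pairs $(\sigma,H)$ such that $\sigma$ is a finite sequence in $U$ and $IM$, given $\sigma$, outputs $H$ without reading further input.

**Step 1: a family of sets.** The following definitions make sense for any sequence $B_0,B_1,\dots$ in $U$. For $1\le i\le r$ and $s'\le\infty$, let
$$Y_i[s,s')=\{B_j\mid s\le j<s',\ j\equiv i \pmod r\}.$$
Let $\lambda(s)=\max\{|B_j|\mid j<s\}$, with $\lambda(0)=0$.

At each stage $s$ we create finitely many *alarms*, of two kinds. An alarm created at stage $s$ may *ring* at stages $j\ge s$.

An alarm of the first kind is a tuple $(s;i,s',G)$, with $1\le i\le r$, $s'\le s$ and $G\in\mathcal H(m,\lambda(s))$. It rings at stage $j$ if $Y_i[s',j)\not\subseteq R(G)$.

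An alarm of the second kind is a tuple $(s;s_1,\dots,s_i;G)$, with $1\le i\le r$, $s_1,\dots,s_i\le s$ and $G\in\mathcal H(m,\lambda(s))$. It rings at stage $j$ if there are numbers $s'_{i+1},\dots,s'_r\in[s,j]$ and a pair $(\sigma',H')$ enumerated within $j$ steps such that, for
$$V=\bigcup_{h\le i}Y_h[s_h,j)\ \cup\ \bigcup_{h>i}Y_h[s'_h,j),$$
the following three conditions hold:

- every member of $\sigma'$ belongs to $Q\cup V$;
- $V\subseteq R(H')$;
- some subset of $H'$ is a variant of $G$.

Let $\mathrm{stop}(z)$ be the first stage at which the alarm $z$ rings, or $\infty$ if it never rings. The *basic sets* are

- the sets $Y_i[s,\infty)$;
- the sets $Y_i[s,\mathrm{stop}(z))$, where $z$ is created no later than stage $s$;
- the sets $\overline Y_i=\bigcup_{h\ne i}Y_h[0,\infty)$.

Name each basic set by a number coding its parameters. Whether an alarm rings at stage $j$ is decidable from $B_0,\dots,B_{j-1}$, by Lemma 1(c). Only finitely many names prescribe the inclusion of the $j$-th atom, and their list is computable from $B_0,\dots,B_{j-1}$. This defines a total computable function $F$.

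From now on, $B_0,B_1,\dots$ is the sequence that Lemma 3 gives for this $F$. Then

$$\text{the union of $Q$ and at most $N$ basic sets belongs to }\mathcal C^{c+N}.\tag{1}$$

Since the $B_j$ are distinct, $\lambda$ is unbounded.

**Step 2: the rule.** For $i=1,\dots,r$ in turn, we choose stages
$$s_i=u_{i,0}\le u_{i,1}\le\dots\le u_{i,d}.$$
The choice need not be effective. Put
$$X_i=Q\cup\bigcup_{h<i}Y_h[s_h,\infty).$$
By Lemma 2 we can choose $s_i$, with $s_i\ge u_{i-1,d}$ if $i>1$, so large that

$$\#H\le m\ \text{ and }\ X_i\subseteq R(H)\quad\text{imply}\quad X_i\subseteq R(H[\lambda(s_i)]).\tag{2}$$

Given $u_{i,h}$, consider the alarms $(u_{i,h};i,s_i,G)$ of the first kind. Let $u_{i,h+1}$ be the maximum of $u_{i,h}$ and all their finite stopping stages. Then $Y_i[u_{i,h},u_{i,h+1})$ is empty or basic. Moreover, for every $G\in\mathcal H(m,\lambda(u_{i,h}))$,

$$Y_i[s_i,\infty)\not\subseteq R(G)\quad\text{implies}\quad Y_i[s_i,u_{i,h+1})\not\subseteq R(G).\tag{3}$$

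Let $R^*=Q\cup\bigcup_{i\le r}Y_i[s_i,\infty)$. By (1), $R^*\in\mathcal C^{c+r}$. Suppose, for a contradiction, that $IM$ outputs $H$ on a finite sequence $\sigma$ from $R^*$, where $R^*\subseteq R(H)$ and $\#H\le m$.

**Step 3: a part covered by short axioms.** We claim that, for some $i$,

$$Y_i[s_i,\infty)\subseteq R(H[\lambda(u_{i,d-1})]).\tag{4}$$

Otherwise, for all $i$ and all $h<d$, we can apply (3) to a variant of $H[\lambda(u_{i,h})]$. This gives an atom of $R(H)-R(H[\lambda(u_{i,h})])$ of length at most $\lambda(u_{i,h+1})$. By Lemma 1(b), $H$ has an axiom with height in
$$(\lambda(u_{i,h}),\lambda(u_{i,h+1})].$$
These $rd$ intervals are disjoint, which contradicts $\#H\le m$. The claim follows.

**Step 4: a rival rule.** Fix $i$ satisfying (4), and put $s=u_{i,d-1}$. Let $G\in\mathcal H(m,\lambda(s))$ be a variant of $H[\lambda(s)]$. By (2) and (4),

$$X_i\cup Y_i[s_i,\infty)\subseteq R(G).\tag{5}$$

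The alarm $z=(s;s_1,\dots,s_i;G)$ of the second kind rings at every sufficiently large stage, as witnessed by $s_{i+1},\dots,s_r$ and $(\sigma,H)$. So $j=\mathrm{stop}(z)$ is finite. Let $s'_{i+1},\dots,s'_r$, $(\sigma',H')$ and $V$ witness its ringing at stage $j$. They may differ from the witnesses just mentioned, but in any case $R(G)\subseteq R(H')$.

The set
$$Y_i[s_i,j)=\bigcup_{h<d-1}Y_i[u_{i,h},u_{i,h+1})\ \cup\ Y_i[s,\mathrm{stop}(z))$$
is a union of at most $d$ basic sets.

*Case 1.* Under assumption 1, put
$$R'=X_i\cup V=X_i\cup Y_i[s_i,j)\cup\bigcup_{h>i}Y_h[s'_h,\mathrm{stop}(z)).$$
This is the union of $Q$ and at most $(i-1)+d+(r-i)=r+d-1$ basic sets. Hence $R'\in\mathcal C^n$. All members of $\sigma'$ lie in $R'$, so $IM$ outputs $H'$ on some positive presentation of $R'$.

By (5) and $V\subseteq R(H')$, we have $R'\subseteq R(H')$. The inclusion is proper, because $R(H')$ contains the infinite set $Y_i[s_i,\infty)$ and $R'$ contains only a finite part of it. So $IM$ overgeneralizes, a contradiction.

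*Case 2.* Under assumption 2, put
$$R''=Q\cup\overline Y_i\cup Y_i[s_i,j).$$
This is the union of $Q$ and at most $d+1$ basic sets, so $R''\in\mathcal C^n$. It contains $Q\cup V$, and hence all members of $\sigma'$. But $R(H')\not\subseteq R''$ by (5). So $IM$ is not sound, a contradiction. $\square$

**COROLLARY 5** Let $1\le k\le n$, and let $IM$ infer $\mathcal C^n$. If $IM$ never overgeneralizes, then for some rule in $\mathcal C^k$ its final guess has at least $\varphi(k,n)-cn$ axioms on every positive presentation. If $IM$ is sound, the same holds with the bound $kn-(2c+1)n$.

*Proof* Choose $j\le k$ with $\varphi(k,n)=j(n-j)$. If $j\le c$, the first bound is trivial. Otherwise apply Theorem 4 with $r=j-c$ and $d=n-j+1$. Then $rd\ge j(n-j)-cn$.

The second bound is trivial if $k\le c+1$. Otherwise take $r=k-c$ and $d=n-c-1$, so that $rd\ge kn-(2c+1)n$. $\square$

## 4. Upper bounds for inference of EFS models and languages

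Guessing an intersection of consistent candidates is a familiar way to avoid overgeneralization; see [12] for inference with enlarged hypothesis spaces. There are two obstacles to doing so with few axioms. The number of candidates is unbounded. Also, an axiom long enough to list them cannot be used in a proof of a short atom. We therefore cover the intersection by pieces, each described by a string shorter than the atoms it has to produce.

A *descriptor* is a binary code of one of the following objects:

1. a number $\ell\ge0$, written in binary and denoted by $\langle\ell\rangle$;
2. a pair of plain EFS's, denoted by $\langle G,G'\rangle$;
3. a nonempty finite set of plain EFS's, denoted by $\langle\mathcal F\rangle$.

Put $\|z\|=2|z|+4$. Fix $c_0$ such that $\|\langle\ell\rangle\|\le\max(\ell,c_0)$ for all $\ell$. Let $g(\ell)$ be the maximum of $\ell$ and of $\|z\|$ over all descriptors $z$ of the second and third kinds whose systems have height at most $\ell$. The function $g$ is computable and nondecreasing.

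Fix a deterministic Turing machine $W$ that behaves as follows. On $\langle\ell\rangle$ it halts after at least $g(\ell)$ steps. On $\langle G,G'\rangle$ it searches for the least length $u$ of an atom in $R(G)-R(G')$. If there is such an atom, it halts after at least $g(u)$ steps.

**DEFINITION** A descriptor $z$ *admits* an atom $A\in U$ if $|A|\ge\|z\|$ and one of the following holds.

- $z$ is of the first or second kind, and $W$ runs on $z$ for at least $|A|$ steps.
- $z=\langle\mathcal F\rangle$, and $A\in R(G)$ for all $G\in\mathcal F$.

The next proof adapts the simulation of machines and grammars by EFS's in [3].

**LEMMA 6** There is a constant $c_1$, depending only on $\Sigma$ and $\Pi$, with the following property. From a plain EFS $\Gamma$ and a finite set $Z$ of descriptors, we can compute an EFS $H$ such that $\#H\le\#\Gamma+\#Z+c_1$ and
$$R(H)=\{A\in R(\Gamma)\mid\text{some }z\in Z\text{ admits }A\}.$$
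No predicate symbol of $\Pi$ occurs in a body of $H$.

*Proof* Encode $A=q(w_1,\dots,w_j)\in U$ by a word $\widehat A$ of length $|A|$, as follows. Concatenate the $w_i$, and replace the first and last symbol of each $w_i$ by a marked copy. The mark records $q$, $i$, and whether the symbol is first, last or both. In particular, the marks identify the ends of the word.

By Lemma 1(c), admission can be verified in nondeterministic space $O(|A|)$. So there is a fixed nondeterministic linear bounded automaton, with a sufficiently large tape alphabet, that works on the $|A|$ cells of $\widehat A$ as described below. We write its configurations as words of length $|A|$, merging the state with the scanned symbol.

The automaton guesses $z$ and verifies that $z$ admits $A$. It packs $\widehat A$ into the last $\lceil|A|/2\rceil$ cells. It then stops in a configuration $\alpha z\delta w$, where $\alpha$ is a distinguished state-bearing symbol, $\delta$ is a delimiter and $w$ is nonempty. There is room for this because $2|z|+4\le|A|$. If restarted from $\beta z\delta w$, where $\beta$ bears a state that it never enters by itself, the automaton restores $\widehat A$ and halts on the first cell in a final state. It cannot reach the final state without this restart.

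Take a new unary predicate symbol $\mathit{conf}$, and a new copy $q'$ of each $q\in\Pi$. The axioms of $H$ are the following.

1. *Entry.* We take clauses $q(\pi_1,\dots,\pi_j)\leftarrow \mathit{conf}(\pi)$. Each $\pi_i$ is a symbol of $\Sigma$, two such symbols, or the variable $x_i$ between two such symbols. The term $\pi$ is the corresponding pattern for the initial configuration.
2. *Moves.* Each move replaces a factor $u$ containing the state by a factor $v$, with $|u|=|v|\le2$. We take $\mathit{conf}(xuy)\leftarrow \mathit{conf}(xvy)$ and its three versions with $x$, $y$ or both omitted.
3. *Restarts.* For each $z\in Z$ we take $\mathit{conf}(\alpha z\delta y)\leftarrow \mathit{conf}(\beta z\delta y)$.
4. *Exit.* We take clauses $\mathit{conf}(\pi)\leftarrow q'(\pi_1,\dots,\pi_j)$, with the $\pi_i$ as in item 1 and $\pi$ the corresponding pattern for the final configuration.
5. We take the axioms of $\Gamma$ with every predicate symbol primed.

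All these clauses are length-bounded, and items 1, 2 and 4 contribute a constant number. In an exit step the marks force the original division into arguments. Thus a proof of $A\in U$ consists of a computation with a restart for some $z\in Z$ admitting $A$, followed by a proof of the primed copy of $A$ from item 5. Conversely, any such computation and proof together prove $A$. $\square$

Let $t(\ell)$ be the maximum of $\ell$ and the running times of $W$ on the following descriptors:

- $\langle\ell'\rangle$ with $\ell'\le\ell$;
- $\langle G,G'\rangle$, where both systems have height at most $\ell$ and $R(G)-R(G')$ contains an atom of length at most $\ell$.

This finite list is computable and $W$ halts on all its members, so $t$ is computable. Write $G\preceq_\ell G'$ if every atom of $R(G)$ of length at most $t(\ell)$ belongs to $R(G')$. Write $G\approx_\ell G'$ if this holds in both directions. Both relations are decidable.

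**LEMMA 7** There is a constant $c'$, depending only on $\Sigma$ and $\Pi$, with the following property. Let $\ell\ge1$, and let $\mathcal G$ be a set of plain EFS's, each with at most $n$ axioms and height at most $\ell$. Suppose that $\Gamma\in\mathcal G$ satisfies $\Gamma\preceq_\ell G$ for all $G\in\mathcal G$. Put
$$\mathcal G_0=\{G\in\mathcal G\mid G\approx_\ell\Gamma\},\qquad k=\min\{\#G\mid G\in\mathcal G_0\}.$$
From these data we can compute an EFS $H$ with
$$R(H)=\bigcap_{G\in\mathcal G}R(G)\qquad\text{and}\qquad\#H\le kn+4n+c'.$$
If $\mathcal G_0=\mathcal G$, then $\#H\le\varphi(k,n)+4n+c'$.

*Proof* Denote the intersection by $I$. For $G\in\mathcal G$ and $u<\ell$, let $\mu(G,u)$ be the least length of an atom in $R(\Gamma)-R(G[u])$, or $\ell$ if there is no such atom shorter than $\ell$. This number is computable and nondecreasing in $u$. Since $\Gamma\preceq_\ell G$, Lemma 1(b) shows that $\mu(G,u)>u$ and that

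$$\text{if $\mu(G,u)<\ell$, then $G$ has an axiom with height in }(u,\mu(G,u)].\tag{6}$$

**Phases.** Put $\ell_0=0$ and
$$\ell_{i+1}=\max_{G\in\mathcal G_0}\mu(G,\ell_i),$$
until we reach $\ell_r=\ell$. Let $G_i\in\mathcal G_0$ attain this maximum. By (6),

$$\text{every $G\in\mathcal G_0$ has an axiom with height in $(\ell_i,\ell_{i+1}]$, for each }i\le r-2.\tag{7}$$

In particular, $r\le k+1$. By the definition of $\mu$ and by $G_i\approx_\ell\Gamma$,

$$\text{$R(G_i[\ell_i])$ and $R(\Gamma)$ have the same atoms of length less than }\ell_{i+1}.\tag{8}$$

**Steps within a phase.** Fix $i<r$ and put $u_0=\ell_i$. As long as some $G\in\mathcal G$ has $\mu(G,u_h)<\ell_{i+1}$, let $u_{h+1}$ be the largest such value, and let $G'_h$ attain it. The sequence increases and stays below $\ell_{i+1}$. So it ends at some $u_d$, where

$$\mu(G,u_d)\ge\ell_{i+1}\quad\text{for all }G\in\mathcal G.\tag{9}$$

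Suppose $d\ge1$, and let $G=G'_{d-1}$. For each $h<d$ we have
$$\mu(G,u_h)\le\mu(G,u_{d-1})<\ell_{i+1},$$
and hence $\mu(G,u_h)\le u_{h+1}$. By (6), this one system $G$ has an axiom with height in each of the $d$ intervals $(u_h,u_{h+1}]$. Therefore $d\le n$.

If $\mathcal G_0=\mathcal G$, then (7) supplies at least $r-2$ further axioms of $G$, with heights outside $(\ell_i,\ell_{i+1}]$. In this case $d\le n-r+2$. Both bounds also hold when $d=0$, since $r\le n+1$.

For this phase we put into $Z$ the $d+2$ descriptors
$$\langle\ell_i\rangle,\qquad z_h=\langle G_i[\ell_i],G'_h[u_h]\rangle\quad(h<d),\qquad z_d=\langle\{G[u_d]\mid G\in\mathcal G\}\rangle.$$
We have $\|z_h\|\le g(u_h)$ for all $h\le d$. For $h<d$, (8) shows that the least length of an atom in $R(G_i[\ell_i])-R(G'_h[u_h])$ is $u_{h+1}$. So the running time of $W$ on $z_h$ lies between $g(u_{h+1})$ and $t(\ell)$.

After treating all phases, add $\langle\ell\rangle$ and $\langle\mathcal G\rangle$ to $Z$. Let $H$ be the EFS given by Lemma 6 for $\Gamma$ and $Z$, together with a fact for each atom of $I$ shorter than $c_0$. The number of these facts is bounded by a constant, and they enable no further deductions.

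**The inclusion $R(H)\subseteq I$.** An atom of $R(\Gamma)$ admitted by a member of $Z$ of the first or second kind has length at most $t(\ell)$. It belongs to $I$ because $\Gamma\preceq_\ell G$ for all $G\in\mathcal G$. An atom admitted by a member of the third kind belongs to $I$ by Lemma 1(a).

**The inclusion $I\subseteq R(H)$.** Let $A\in I$ with $|A|\ge c_0$. Since $A\in R(\Gamma)$, it suffices to find a member of $Z$ that admits it. If $\ell\le|A|\le g(\ell)$, take $\langle\ell\rangle$. If $|A|>g(\ell)$, take $\langle\mathcal G\rangle$. Otherwise $\ell_i\le|A|<\ell_{i+1}$ for some $i$, and we use the descriptors of that phase.

- If $|A|\le g(u_0)$, take $\langle\ell_i\rangle$.
- If $g(u_h)<|A|\le g(u_{h+1})$ for some $h<d$, take $z_h$.
- If $|A|>g(u_d)$, take $z_d$, which admits $A$ by (9).

**The number of axioms.** In general,
$$\#Z\le r(n+2)+2\le kn+3n+4.$$
If $\mathcal G_0=\mathcal G$, put $j=r-1\le k$. Then
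$$\#Z\le r(n-r+4)+2=j(n-j)+n+2j+5\le\varphi(k,n)+3n+5.$$
Since $\#\Gamma\le n$, Lemma 6 gives the stated bounds. $\square$

**THEOREM 8** For each $n\ge1$ there are conservative machines $IM_1$ and $IM_2$ that infer $\mathcal C^n$, where $IM_2$ is also strong-monotonic. On a rule in $\mathcal C^k$ with $k\le n$, their final guesses have at most $\varphi(k,n)+4n+c'$ and $kn+4n+c'$ axioms, respectively. All their guesses satisfy these bounds with $k=n$.

*Proof* Let $S$ be the set of examples read so far, and let $\ell$ be their greatest length. Let $\mathcal G(S)$ be the computable finite set of plain EFS's $G$ with at most $n$ axioms, height at most $\ell$, and $S\subseteq R(G)$.

After each example, both machines keep their current guess if it covers $S$. If it does not, or if there is no guess yet, they act as follows.

- $IM_1$ chooses $\Gamma\in\mathcal G(S)$ for which $R(\Gamma)$ has the fewest atoms of length at most $t(\ell)$. It outputs the EFS of Lemma 7 for $\mathcal G=\{G\in\mathcal G(S)\mid G\approx_\ell\Gamma\}$.
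- $IM_2$ looks for $\Gamma\in\mathcal G(S)$ with $\Gamma\preceq_\ell G$ for all $G\in\mathcal G(S)$. If there is one, it outputs the EFS of Lemma 7 for $\mathcal G=\mathcal G(S)$. Otherwise it waits for the next example.

Both machines are conservative, and Lemma 7 gives the bounds on all their guesses.

Let the presented rule be $R^*=R(\Gamma^*)$, where $\Gamma^*$ is plain and $\#\Gamma^*\le k$. By Lemma 1(b), $\Gamma^*[\ell]\in\mathcal G(S)$ at all times. The same argument applies to every rule of $\mathcal C^n$ containing $S$. Hence a new guess of $IM_2$ defines the intersection of all these rules. This intersection grows with $S$, so $IM_2$ is strong-monotonic.

Apply Lemma 2 with $X=R^*$ and $m=n$. Once $S$ contains $X_0$, every $G\in\mathcal G(S)$ satisfies $R^*\subseteq R(G)$. From then on the search of $IM_2$ succeeds, since $\Gamma^*[\ell]$ is a suitable choice. Also, any new guess of either machine covers $R^*$ and is never changed. A guess that omits an atom of $R^*$ is eventually replaced. So each machine converges to a guess $H$ with $R^*\subseteq R(H)$.

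Consider the values of $\ell$, $\Gamma$ and $\mathcal G$ from which this final guess was computed. We have
$$R(\Gamma^*[\ell])\subseteq R^*\subseteq R(H)\subseteq R(\Gamma).$$
For either machine, the choice of $\Gamma$ now implies $\Gamma^*[\ell]\approx_\ell\Gamma$. Thus $\Gamma^*[\ell]\in\mathcal G_0$, and
$$R(H)\subseteq R(\Gamma^*[\ell])\subseteq R^*.$$
So $H$ is correct. Since $\mathcal G_0$ has a member with at most $k$ axioms, and both bounds in Lemma 7 are nondecreasing in $k$, the bounds on the final guesses follow. $\square$

Corollary 5 and Theorem 8 together give our main result.

**THEOREM 9** Let $\Sigma$ have at least two symbols, let $\Pi$ contain a unary predicate symbol, and let guesses be length-bounded EFS's with auxiliary symbols and predicates allowed. For models as well as for languages, and for all $1\le k\le n$,
$$\varphi(k,n)-cn\ \le\ \mathrm{cons}(k,n)\ \le\ \varphi(k,n)+4n+c',$$
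$$kn-(2c+1)n\ \le\ \mathrm{smon}(k,n)\ \le\ kn+4n+c'.$$
Here $c$ is absolute and $c'$ depends only on $\Sigma$ and $\Pi$. In particular,
$$\mathrm{cons}(n,n)=n^2/4+O(n),\qquad \mathrm{smon}(n,n)=n^2+O(n).$$

## 5. Discussion

For large $n$, Shinohara's theorem cannot be strengthened to conservative inference with the same guesses. It can be strengthened if auxiliary symbols and quadratically many axioms are allowed, and Theorem 9 gives the leading constants. Asymptotically, keeping every guess inside the rule costs four times as many axioms as avoiding proper supersets of it.

The extra axioms are a cost of computability. With an oracle for the halting problem, inclusion between the sets $R(G)$ is decidable. A conservative machine can then choose a member of $\mathcal G(S)$ with a minimal rule, and a strong-monotonic machine can wait for a member with a least rule. Both use at most $n$ axioms.

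The lower bounds use only two symbols and one unary predicate, and they hold however many auxiliary symbols the guesses use. The upper bounds use a fixed finite set of auxiliary symbols and predicates, independent of $n$, and the machines are not claimed to be efficient. If guesses must be plain, the lower bounds remain valid, but we do not know whether any number of axioms suffices.

## References

[1] Ambainis, A., Jain, S. and Sharma, A.: Ordinal mind change complexity of language identification, Theoret. Comput. Sci., 220, 323–343, 1999.

[2] Angluin, D.: Inductive inference of formal languages from positive data, Inform. Contr., 45, 117–135, 1980.

[3] Arikawa, S., Shinohara, T. and Yamamoto, A.: Learning elementary formal systems, Theoret. Comput. Sci., 95, 97–113, 1992.

[4] Gold, E. M.: Language identification in the limit, Inform. Contr., 10, 447–474, 1967.

[5] Jain, S. and Sharma, A.: Elementary formal systems, intrinsic complexity, and procrastination, Inform. Comput., 132, 65–84, 1997.

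[6] Jain, S., Stephan, F. and Ye, N.: Prescribed learning of indexed families, Fund. Inform., 83, 159–175, 2008.

[7] Jantke, K. P.: Monotonic and non-monotonic inductive inference, New Generation Computing, 8, 349–360, 1991.

[8] Lange, S. and Zeugmann, T.: Language learning in dependence on the space of hypotheses, Proc. 6th ACM Conf. Comput. Learning Theory, 127–136, 1993.

[9] Minsky, M. L.: Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

[10] Shinohara, T.: Inductive inference from positive data is powerful, RIFIS Technical Report 20, Kyushu University, 1989.

[11] Shinohara, T.: Inductive inference of monotonic formal systems from positive data, New Generation Computing, 8, 371–384, 1991.

[12] Zeugmann, T. and Lange, S.: A guided tour across the boundaries of learning recursive languages, Lecture Notes in Artificial Intelligence, 961, 190–258, 1995.
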